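# A Short Convergence Proof for the Distributed MAXVAR Algorithm under a Local Eigengap Assumption

Claude

*Autonomous unpublished manuscript*

***Abstract*—The distributed MAXVAR (D-MAXVAR) algorithm lets the nodes of a wireless sensor network extract their common signal components by taking turns in solving a small generalized eigenvalue problem. A theorem of Hovine and Bertrand states that its iterates converge to a stationary fixed point if these local problems remain non-singular and keep an eigengap in the limit. In this paper, we derive that theorem from two elementary matrix lemmas. The setting is that of the original proof: the covariance matrix is positive definite, and each update selects the local minimizer nearest to the current iterate. Our argument needs neither set-valued continuity nor a finite number of stationary points, and it also yields a linear convergence rate. If the columns of the iterates are further required to be local generalized eigenvectors, the same assumption gives convergence up to an orthogonal factor, and outright convergence when the limiting eigenvalues are distinct. An example shows that this last condition cannot be dropped.**

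***Index Terms*—Wireless sensor networks, generalized canonical correlation analysis, MAXVAR, convergence analysis, Temple's inequality.**

## I. Introduction

The nodes of a wireless sensor network (WSN) often observe different mixtures of the same sources. The MAXVAR generalization of canonical correlation analysis recovers these shared components from a generalized eigenvalue decomposition of the network-wide covariance matrix. Since that matrix is expensive to assemble, Hovine and Bertrand [1] proposed the D-MAXVAR algorithm, in which one node at a time solves a compressed version of the problem. Their main result [1, Theorem III.2] is that the iterates converge to a fixed point, which is also stationary, provided that the compressed problems do not degenerate in the limit.

The proof in [1] has four stages. A Lagrangian analysis shows that fixed points are stationary. The local optimal value is then shown to be continuous. Next, the local solution sets are followed in Hausdorff distance along subsequences, to show that accumulation points are fixed points. Finally, convergence is deduced from there being finitely many such points. This last stage needs a further hypothesis, as a repeated eigenvalue produces a continuum of stationary points.

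In this paper, we replace these stages by a direct estimate. One lemma bounds the length of a step by the decrease of the objective, and a second bounds the decrease still to come by an eigenvalue residual. Together they show that each round of updates removes a fixed fraction of the remaining decrease, so that the step lengths are dominated by a geometric series. The proof, which is all of Appendix A, uses no result of [1] and allows repeated eigenvalues.

Two rules for choosing among local minimizers appear in [1], where they are presented as equivalent. The convergence proof there is written for the nearest minimizer [1, eq. (72)], and for this rule we prove the theorem in full. The pseudocode [1, Algorithm 1] takes the nearest minimizer whose columns are local eigenvectors. For this rule we deduce convergence when the limiting eigenvalues are distinct, and we show that the statement can fail otherwise.

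Later works have placed D-MAXVAR in a general framework for distributed signal fusion. The analysis in [2] follows the same route as [1], under well-posedness, constraint qualification and finiteness conditions. In [3], a sufficient decrease condition is imposed on the local solver, and convergence to a single point is obtained when the stationary points are finite in number.

The ingredients of our proof are classical. Combining sufficient decrease with a gradient inequality is a standard scheme in optimization [4]–[6]. Our first lemma rests on Ky Fan's principle [7] with a remainder term, as in the curvature lemma of [8]. Our second lemma is a Łojasiewicz inequality with exponent $1/2$. Liu, Wu and So [9] proved a more general inequality of this type through a lengthy analysis of the critical set, which also contains the Procrustes estimate used in our first lemma. We do not rely on their results, as the case needed here follows in a few lines from the argument of Temple and Kato [10], [11]. Our contribution is to show that these tools suffice for D-MAXVAR.

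Section II recalls the problem and the algorithm. The convergence theorem is stated in Section III, and the eigenvector rule is treated in Section IV. Section V concludes, and the proofs are collected in the Appendix.

## II. Preliminaries

### A. WSN Setting and Notation

Node $k\in\{1,\dots,K\}$ observes a real $M_k$-channel signal $x_k$, and $x$ stacks all $M=\sum_k M_k$ channels. We abbreviate the two covariance matrices of [1] as

$$A\triangleq R_D=\mathrm{Blkdiag}(R_{x_1},\dots,R_{x_K}),\qquad B\triangleq R_{xx}.$$

Throughout the paper, these matrices are constant and $B$ is positive definite, with smallest eigenvalue $\beta>0$. Positive definiteness is equivalent to the compactness of the constraint set, which is also used in [1].

We write $W_k$ for the $M_k$ rows of $W\in\mathbb R^{M\times Q}$ that belong to node $k$, and $\mathcal C(\cdot)$ for the column space. Generalized eigenvalues and eigenvectors are abbreviated GEVLs and GEVCs. Eigenvalues are always listed in non-decreasing order.

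### B. MAXVAR and its Stationary Points

The MAXVAR problem with $Q$ components is [1, eq. (13)]

$$\min_{W\in\mathcal D} f(W)\triangleq\mathrm{Tr}(W^TAW),\qquad \mathcal D\triangleq\{W\in\mathbb R^{M\times Q}\mid W^TBW=I_Q\}.\tag{1}$$

Let $\Lambda(W)\triangleq W^TAW$. Its eigenvalues $\theta_1(W),\dots,\theta_Q(W)$ sum to $f(W)$. We define the *residual*

$$E(W)\triangleq AW-BW\Lambda(W),\tag{2}$$

and denote its block at node $k$ by $E_k(W)$. Note that $E(WO)=E(W)O$ for any orthogonal matrix $O$. A point $W\in\mathcal D$ is *stationary* if $AW=BW\Lambda$ for some symmetric multiplier $\Lambda$. The multiplier must equal $\Lambda(W)$, so stationarity means $E(W)=0$.

### C. The D-MAXVAR Algorithm

The updating node $q$ may change its own block freely, while every other block must stay within its current column space. With

$$C_q(W)\triangleq\mathrm{Blkdiag}(W_1,\dots,W_{q-1},I_{M_q},W_{q+1},\dots,W_K),$$

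the solution set of its *local problem* is

$$\mathcal M_q(W)\triangleq\operatorname{argmin}\{f(U)\mid U\in\mathcal D,\ \mathcal C(U)\subseteq\mathcal C(C_q(W))\}.\tag{3}$$

The associated *local pencil* is $(C^TAC,\,C^TBC)$ with $C=C_q(W)$. Up to the order of its blocks, this is the pencil formed in [1] from the compressed signals. It is non-singular exactly when $C$ has full column rank, that is, when $C^TBC$ is positive definite.

Starting from any $W^0$ whose local problem is feasible, the algorithm iterates [1, eq. (72)]

$$W^{i+1}\in\underset{U\in\mathcal M_{q_i}(W^i)}{\operatorname{argmin}}\ \|U-W^i\|_F,\qquad q_i=(i\bmod K)+1,\tag{4}$$

with ties broken arbitrarily. A *fixed point* is a matrix left unchanged by the update of every node.

### D. Standard Facts

Besides the spectral and polar decompositions, we use the following facts [12], [13]. The third is needed only for Section IV.

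- **(F1)** If $S$ is symmetric and $X^TX=I$, the $j$-th eigenvalue of $X^TSX$ is at least the $j$-th eigenvalue of $S$.
- **(F2)** The GEVLs of a symmetric pencil $(F,G)$ are continuous in $(F,G)$ wherever $G$ is positive definite.
- **(F3)** The spectral projector associated with a group of eigenvalues of a symmetric matrix depends smoothly on the matrix, as long as the group is separated from the other eigenvalues.

## III. Convergence of D-MAXVAR

We work under the hypothesis of [1, Assumption III.1].

**Assumption III.1.** *Every accumulation point of the local pencils met by the algorithm is a non-singular pencil whose $Q$-th GEVL is strictly smaller than its $(Q+1)$-th.*

The following result is [1, Theorem III.2], supplemented with a rate.

**Theorem III.1** (Convergence)**.** *Let $(W^i)_{i\in\mathbb N}$ be generated by (4) and satisfy Assumption III.1. Then it converges to a matrix $W^*$ which is a fixed point of the algorithm and a stationary point of (1). Moreover, $\|W^i-W^*\|_F=\mathcal O(\rho^i)$ for some $\rho\in(0,1)$, which may depend on the sequence.*

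*Proof.* See Appendix A. □

The idea is that an update at node $q$ cancels the $q$-th block of the residual. If a full round of updates barely decreases $f$, the eigengap forces all its steps to be short, so all the blocks of the residual are small at once. Temple's inequality then shows that little decrease remains.

**Remark III.1.** The proof uses only three properties of $C_q(W)$: it is continuous in $W$, its range contains $\mathcal C(W)$, and its range contains every vector supported on node $q$. These also hold for the tree-topology algorithm of [1, Section IV], where the blocks $W_k$ of each subtree are stacked into one block column of $C_q(W)$. Theorem III.1 therefore holds in any connected network, with a fixed spanning tree for each updating node.

## IV. D-MAXVAR with Eigenvector Iterates

The pseudocode [1, Algorithm 1] only admits minimizers whose columns correspond to local GEVCs, that is,

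$$W^{i+1}\in\operatorname{argmin}\{\|U-W^i\|_F\mid U\in\mathcal M_{q_i}(W^i),\ \Lambda(U)\text{ diagonal}\}.\tag{5}$$

The results below hold whether or not the diagonal is required to be sorted. Since (5) only selects a different basis of the same subspace, its behavior follows from Theorem III.1.

**Theorem IV.1.** *Let $(W^i)_{i\in\mathbb N}$ be generated by (5) and satisfy Assumption III.1. Then $W^i-W^*O^i\to0$ for some stationary point $W^*$ and orthogonal matrices $O^i$. Every accumulation point is a fixed point of (5) whose columns are GEVCs of $(A,B)$. If $\theta_1(W^*),\dots,\theta_Q(W^*)$ are distinct, and in particular if $(A,B)$ has no repeated GEVL, then $(W^i)_{i\in\mathbb N}$ converges.*

*Proof.* See Appendix B. □

A footnote in [1] sets repeated local GEVLs aside, but Assumption III.1 allows them among the first $Q$. For rule (5), they do have to be excluded.

**Theorem IV.2.** *There is an instance with $K=3$, $M_k=3$ and $Q=2$ in which the sequence generated by (5) satisfies Assumption III.1 and does not converge, however the GEVCs are signed and ordered.*

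*Proof.* See Appendix C. □

This reflects the known fact that Ritz vectors may fail to converge while their span does [14].

**Remark IV.1.** The practical sign test in [1] measures distances in the local coordinates $\overline U$, where $U=C_q(W)\overline U$. Under Assumption III.1, the singular values of $C_{q_i}(W^i)$ are eventually bounded above and away from zero, so the two distances are uniformly equivalent. Using either one only changes constants in the proofs of Theorems III.1 and IV.1.

## V. Conclusion and Discussion

We have obtained the convergence theorem of D-MAXVAR, for the nearest-minimizer update and under the original assumption, from two matrix lemmas and a geometric series. The proof gives a linear rate and does not require isolated stationary points. It does not address whether the limit is a global minimizer. It also shows that the choice of basis matters when limiting eigenvalues coincide: the nearest minimizer still converges, whereas the local eigenvectors need not.

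## Appendix

### A. Proof of Theorem III.1

We first describe a single update.

**Lemma A.1.** *Let $W\in\mathcal D$. Suppose that its local pencil at node $q$ is non-singular, with GEVLs $\mu_1,\dots,\mu_n$ such that $\mu_{Q+1}-\mu_Q\ge\delta>0$. Then any nearest point $W^+$ to $W$ in $\mathcal M_q(W)$ satisfies*

*(i) $\theta_j(W^+)=\mu_j\le\theta_j(W)$ for $j\le Q$,*

*(ii) $E_q(W^+)=0$,*

*(iii) $\|W^+-W\|_F^2\le\frac{2}{\beta\delta}\big(f(W)-f(W^+)\big)$.*

*Proof.* The local GEVCs give a basis $V$ of $\mathcal C(C_q(W))$ with $V^TBV=I$ and $V^TAV=\mathrm{diag}(\mu_1,\dots,\mu_n)$. Let $\bar V$ contain its first $Q$ columns. The feasible points of (3) are the matrices $VX$ with $X^TX=I_Q$. Split $X$ into its first $Q$ rows $Y$ and its remaining rows $Z$. The squared row norms $t_j$ of $X$ lie in $[0,1]$ and sum to $Q$, and $f(VX)=\sum_j\mu_jt_j$. Therefore

$$f(VX)-\sum_{j\le Q}\mu_j=\sum_{j\le Q}(\mu_Q-\mu_j)(1-t_j)+\sum_{j>Q}(\mu_j-\mu_Q)t_j\ \ge\ \delta\|Z\|_F^2.\tag{6}$$

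The left-hand side vanishes when $Z=0$, so

$$\mathcal M_q(W)=\{\bar VO\mid O\text{ orthogonal}\}.\tag{7}$$

As $W$ is itself feasible, we now write $W=VX$. Claim (i) follows from (7) and (F1).

For (ii), the choice of $V$ gives $V^TE(\bar V)=0$, and hence $V^TE(W^+)=0$. Since $\mathcal C(V)$ contains every vector supported on node $q$, we get $E_q(W^+)=0$.

For (iii), take a polar decomposition $Y=OH$. As $H^2=I-Z^TZ$, the eigenvalues of $H$ lie in $[0,1]$, and

$$\|Y-O\|_F^2=\mathrm{Tr}\big((I-H)^2\big)\le\mathrm{Tr}(I-H^2)=\|Z\|_F^2.$$

Since $W^+$ is at least as close to $W$ as $\bar VO$ is,

$$\beta\|W^+-W\|_F^2\le\|B^{1/2}(\bar VO-W)\|_F^2=\|Y-O\|_F^2+\|Z\|_F^2\le2\|Z\|_F^2,$$

and (6) concludes the proof. □

The second lemma is Temple's inequality, summed over the columns.

**Lemma A.2.** *Let $g>0$ and $a_1,\dots,a_Q$ be such that no interval $(a_j,a_j+2g)$ contains a GEVL of $(A,B)$. If $W\in\mathcal D$ and $a_j\le\theta_j(W)\le a_j+g$ for all $j$, then*

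$$f(W)-\sum_ja_j\le\frac1{\beta g}\|E(W)\|_F^2.$$

*Proof.* Replacing $W$ by $WO$, we may assume that $\Lambda(W)=\mathrm{diag}(\theta_1,\dots,\theta_Q)$. Let $S=B^{-1/2}AB^{-1/2}$, and let $u_j$ be the $j$-th column of $B^{1/2}W$, so that $\|u_j\|=1$ and $u_j^TSu_j=\theta_j$. As $S$ has no eigenvalue in $(a_j,a_j+2g)$,

$$0\le u_j^T(S-a_jI)\big(S-(a_j+2g)I\big)u_j=\|(S-\theta_jI)u_j\|^2-(\theta_j-a_j)(a_j+2g-\theta_j).$$

Hence $g(\theta_j-a_j)\le\|(S-\theta_jI)u_j\|^2$. The vector $(S-\theta_jI)u_j$ is the $j$-th column of $B^{-1/2}E(W)$, so summing over $j$ gives the claim. □

We can now prove the theorem. The iterates $W^i$, $i\ge1$, lie in the compact set $\mathcal D$, so the local pencils are bounded. There is thus a $\delta>0$ such that Lemma A.1 applies to all large $i$. Otherwise, by (F2), a subsequence of the pencils would converge to one that violates Assumption III.1.

By Lemma A.1(i), each $\theta_j(W^i)$ is eventually non-increasing, and hence has a limit $a_j$. Therefore $e_i\triangleq f(W^i)-\sum_ja_j$ eventually decreases to $0$. As $(A,B)$ has finitely many GEVLs, there is a $g>0$ such that Lemma A.2 applies to all large $i$. For such $i$, we have

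$$\|W^{i+1}-W^i\|_F^2\le\frac2{\beta\delta}(e_i-e_{i+1}),\qquad e_i\le\frac1{\beta g}\|E(W^i)\|_F^2.\tag{8}$$

The polynomial map $E$ is Lipschitz on $\mathcal D$, with some constant $L$. Each node $k$ updates once in any $K$ consecutive iterations, so by Lemma A.1(ii), $E_k$ vanishes at one of $W^{i+1},\dots,W^{i+K}$. The Cauchy–Schwarz inequality and (8) then give

$$\|E_k(W^i)\|_F^2\le KL^2\sum_{m=i}^{i+K-1}\|W^{m+1}-W^m\|_F^2\le\frac{2KL^2}{\beta\delta}(e_i-e_{i+K}).$$

Summing over $k$ and using (8) again, we obtain $e_{i+K}\le e_i\le c\,(e_i-e_{i+K})$ with $c=2K^2L^2/(\beta^2\delta g)$. Hence

$$e_{i+K}\le\frac{c}{1+c}\,e_i.\tag{9}$$

Thus $e_i$ decays geometrically, and by (8) so do the step lengths. The iterates therefore converge to some $W^*\in\mathcal D$ at the stated rate.

Finally, fix a node $q$ and let $i\to\infty$ with $q_i=q$. The local pencils converge to that of $W^*$ at node $q$, to which Lemma A.1 applies by Assumption III.1. Let $W^+$ be an update of $W^*$ at this node. By (i) and (F2),

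$$f(W^+)=\lim f(W^{i+1})=f(W^*).$$

Then (iii) gives $W^+=W^*$, and (ii) gives $E_q(W^*)=0$. As $q$ is arbitrary, $W^*$ is a fixed point and a stationary point. □

### B. Proof of Theorem IV.1

As in Appendix A, the local pencils are non-singular and have a gap from some iteration $i_0\ge1$ on. Let $(U^i)_{i\ge i_0}$ be generated by (4) from $U^{i_0}=W^{i_0}$, with the same updating nodes.

Suppose that $W^i=U^iO^i$ with $O^i$ orthogonal. The two local problems then coincide, and their pencils are orthogonally congruent. By (7), $W^{i+1}=U^{i+1}O^{i+1}$ for some orthogonal $O^{i+1}$, so this relation holds for all $i\ge i_0$. Since the orthogonal group is compact, $(U^i)$ inherits Assumption III.1. By Theorem III.1, whose proof does not depend on the starting node, $U^i$ converges to a stationary fixed point $W^*$ of (4). Hence $W^i-W^*O^i\to0$.

Any accumulation point of $(W^i)$ has the form $W^*O$, where $\Lambda(W^*O)$ is diagonal (and sorted, if this is required). Like $W^*$, it solves each of its own local problems, so it is a fixed point of (5). Its columns are GEVCs of $(A,B)$ because $E(W^*O)=0$.

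Now let the eigenvalues of $\Lambda(W^*)$ be distinct. By (F3), there is a convergent sequence of orthogonal matrices $\tilde O^i$ that diagonalize $\Lambda(U^i)$ in sorted order. Then $\tilde U^i=U^i\tilde O^i$ converges to a matrix of rank $Q$. For large $i$, the candidates for $W^i$ in (5) are the matrices $\tilde U^i\Pi$, where $\Pi$ ranges over the signed permutation matrices (or the diagonal sign matrices, in the sorted case).

Write $W^i=\tilde U^i\Pi^i$. The distance $\|\tilde U^{i+1}\Pi-W^i\|_F$ tends to zero for $\Pi=\Pi^i$, and is eventually bounded away from zero for all other $\Pi$. Hence $\Pi^i$ is eventually constant, and $(W^i)$ converges. □

### C. Proof of Theorem IV.2

Take $R_{x_k}=I_3$ and $R_{x_kx_l}=\frac14\mathrm{diag}(1,1,-1)$ for $k\ne l$. Then $A=I$, and $B$ is positive definite by diagonal dominance. We have $B=\frac32I-\frac14N$, where, for $w$ with blocks $w_k=(y_k,z_k)\in\mathbb R^2\times\mathbb R$,

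$$w^TNw=\sum_{k<l}\Big(\|y_k-y_l\|^2+(z_k+z_l)^2\Big).\tag{10}$$

Up to scaling, an update therefore selects eigenvectors for the two smallest eigenvalues of the compression of $N$ to $\mathcal C(C_q(W))$.

*1) A single update:* By symmetry, label the updating node $3$ and the next one $1$. Suppose that blocks $1$ and $2$ span the planes $z=u^Ty$ and $z=v^Ty$, and let $P=[u\ v]$.

At $P=0$, the compression has eigenvalues $0,0,2,3,3,3,3$, and its kernel is given by $y_1=y_2=y_3$ and $z_1=z_2=z_3=0$. By (F3), for small $P$ the selected eigenspace can be written as $\{\Phi(P)y\mid y\in\mathbb R^2\}$, where $y=y_3$ and $\Phi$ is smooth. Changing the sign of every $z_k$ preserves (10) and turns $P$ into $-P$, so $y_1$ and $y_2$ are even functions of $P$. Moreover, as $z_3$ is unconstrained, a selected eigenvector with eigenvalue $\nu=\mathcal O(\|P\|)$ satisfies $(2-\nu)z_3=-(z_1+z_2)$. Up to errors $\mathcal O(\|P\|^2\|y\|)$, we thus have

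$$y_1=y_2=y,\qquad z_1=u^Ty,\qquad z_2=v^Ty,\qquad z_3=-\tfrac12(u+v)^Ty.$$

Blocks $1$ and $2$ keep their planes, and the last relation gives the new plane of block $3$. Writing $P_i$ for the value of $P$ at iteration $i$, and substituting in (10), we obtain

$$P_{i+1}=P_iT+\mathcal O(\|P_i\|^2),\qquad\Phi(P)^TN\Phi(P)=P\Gamma P^T+\mathcal O(\|P\|^3),\tag{11}$$

with

$$T=\frac12\begin{bmatrix}0&-1\\2&-1\end{bmatrix},\qquad\Gamma=\frac12\begin{bmatrix}3&1\\1&3\end{bmatrix}.$$

*2) Asymptotics:* The eigenvalues of $T$ are non-real and have modulus $1/\sqrt2$. Hence $S=\sqrt2\,T$ has determinant $1$, and its powers $S^m$, $m\in\mathbb Z$, are bounded. (Superscripts on $S$ and $T$ denote powers.) While $P_i$ is small, (11) shows that $G_i=P_iT^{-i}$ satisfies

$$\|G_{i+1}-G_i\|_F\le\kappa\,2^{-i/2}\|G_i\|_F^2$$

for a constant $\kappa$. Start from $P_0=\varepsilon I$ with $\varepsilon>0$ small. By induction, $\|G_i\|_F\le2\|G_0\|_F$ and $P_i$ stays small. Thus $G_i$ converges to $G=\varepsilon I+\mathcal O(\varepsilon^2)$, which is invertible, and

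$$2^{i/2}P_i=GS^i+o(1).\tag{12}$$

In particular, $P_i\to0$. Every accumulation point of $(W^i)$ therefore has three equal blocks $\left[\begin{smallmatrix}\Xi\\0\end{smallmatrix}\right]$, where $\Xi\in\mathbb R^{2\times2}$ is invertible because the point lies in $\mathcal D$. Its local pencils are non-singular and have the gap found at $P=0$, so Assumption III.1 holds.

*3) Non-convergence:* Suppose that $(W^i)$ converges, with $\Xi=[\xi_1\ \xi_2]$ in the limit. Under (5), the two columns of $W^{i+1}$ are orthogonal with respect to both $A=I$ and $B$, and hence with respect to $N$. By (11) and (12),

$$\xi_1^TGS^i\,\Gamma\,(S^i)^TG^T\xi_2\to0.\tag{13}$$

Let $S_\infty$ be an accumulation point of $(S^i)$. It has determinant $1$, so $p=(GS_\infty)^T\xi_1$ and $r=(GS_\infty)^T\xi_2$ are non-zero. Shifting the corresponding subsequence by $m$ in (13) gives $p^TS^m\Gamma(S^m)^Tr=0$. For $m=0,1,2$, the matrices $S^m\Gamma(S^m)^T$ are non-zero multiples of

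$$\begin{bmatrix}3&1\\1&3\end{bmatrix},\qquad\begin{bmatrix}3&1\\1&11\end{bmatrix},\qquad\begin{bmatrix}11&9\\9&19\end{bmatrix},$$

which span the symmetric $2\times2$ matrices. Consequently,

$$0=p^T(pr^T+rp^T)r=\|p\|^2\|r\|^2+(p^Tr)^2,$$

a contradiction. □
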